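\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wf}{\omega_f}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator{\Rea}{Re}

\title{\bf Safe Extremum Seeking at Fixed Filter Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for safety-filtered extremum seeking (ES) shrink the filter bandwidth $\wf$ along with the tolerated error, yet the algorithm is run with $\wf$ comparable to the dither frequencies. We study it on static maps of two or more variables when $\wf$ is fixed and only the dither amplitude and the gain are small. The safety filter turns ripple in the gradient estimates into a drift across the barrier. Under an explicit condition on the tuning, which published examples meet, practical safety fails near every nondegenerate active optimum whose normal lies outside a null set, and some strongly convex quadratic programs are driven arbitrarily far from their solution. For small $\wf$ the violation near such an optimum is generically of exact order $\wf^2$. We also find the largest bandwidth that keeps all such optima of curvature at most $L$ linearly stable, with its asymptotic constant. Its order is $L^{-1/4}$ for positive definite Lagrangian Hessians and $L^{-1/2}$ in general. Finally, if the exact flow is globally asymptotically stable, a residual-driven estimator gives practical stability and safety at every bandwidth.
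\end{abstract}

\section{Introduction}
This paper concerns the safe ES controller of Williams, Krsti\'c and Scheinker \cite{WKS}. From measurements of two unknown maps, it seeks an approximate solution of
\begin{equation}
\min_\theta J(\theta)\quad\text{while keeping}\quad h(\theta(t))\ge 0\ \text{ for all } t .
\end{equation}
Both gradients are estimated by dither, demodulation and filters of bandwidth $\wf$. The estimates enter the quadratic program (QP) safety filter of \cite{Ames}. With exact gradients the result is the safe gradient flow of \cite{AC}. Using the framework of \cite{Nesic}, the authors of \cite{WKS} obtain semi-global practical stability and practical safety. Given a tolerance, they take $\wf$, the dither amplitude $a$ and the gain $k$ small enough.

Later analyses of the safety filter keep this separation between bandwidth and dither. The multi-constraint design of \cite{GMC} takes $\wf$ small. The local design of \cite{Assign} takes the dither frequencies large, and its averaged linearization is Hurwitz for every strongly convex quadratic objective with a linear barrier. The scheme of \cite{LBF} obtains strict safety by using a logarithmic barrier in place of the QP.

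In applications the separation is absent. The example in \cite{WKS} has $\wf=10$ and dither frequencies $(10,13)$. The accelerator study \cite{Exp} sets $\wf$ at the order of the dither frequencies, and uses $\wf=10$ with $(5,7,11,13)$ and $(5,7,11,13,17,19)$. For classical ES with a small gain this is harmless, because the update is linear in the gradient estimate and the ripple averages out. We ask whether it is harmless for safe ES: \emph{do small $a$ and $k$ give safety and stability when $\wf$ is fixed?}

In general they do not. The obstruction is a vector $\ell(v)$, which we call the leak, determined by the tuning and the unit normal $v$ of the barrier. For $n\ge2$ parameters we prove the following.
\begin{enumerate}
\item Under Assumption \ref{as:tune}, which the three tunings above satisfy, $\ell(v)\ne0$ for almost every $v$. Near a nondegenerate active optimum with such a normal, there is a violation that does not vanish with $a$ and $k$ (Theorem \ref{th:unsafe}). On some strongly convex quadratic programs the parameter leaves any prescribed ball (Theorem \ref{th:run}).
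\item If the exact flow is globally asymptotically and locally exponentially stable, a single small $\wf$ gives practical stability to every accuracy on a given ball of initial conditions. The violation is then $O(\wf^2)$ (Theorem \ref{th:stable}), and this order is generically attained.
\item For nondegenerate active optima with curvature between $\mu$ and $L$, we compute the critical bandwidth for linear stability as $L\to\infty$ (Theorem \ref{th:crit}). For convex programs with a strongly convex, smooth Lagrangian, a bandwidth of the same order gives global convergence of the reduced dynamics (Proposition \ref{pr:global}).
\item If the exact flow is globally asymptotically stable, a different estimator with the same number of states removes the restriction on $\wf$ (Theorem \ref{th:fix}).
\end{enumerate}
These results do not contradict \cite{WKS}, where $\wf$ is chosen after the problem and the tolerance. They show that this order of choices is necessary, and they quantify it.

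Three tools are borrowed. Permuting residues by a Galois group is an idea from moment problems \cite{PM}. Our Lyapunov function adapts one used for projected gradient dynamics \cite{Antipin}. The estimator in Theorem \ref{th:fix} is the classical least-mean-squares filter \cite{Widrow}, and residual-driven estimators have appeared in ES before \cite{Gelbert,Guay}.

\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, $B_r(x)$ is a closed ball, and $e_j$ is a coordinate vector. The mean of a periodic function of $t$ is $\av{\cdot}$. For a unit vector $v$ we write $P=I-vv^T$. A prime denotes the derivative in the slow time $\tau=k\wf(t-t_0)$. A statement holds \emph{for small $(a,k)$} if, given any bound on the initial estimator states, there is $a^*>0$, and for each $a<a^*$ there is $k^*(a)>0$, such that it holds for all $k<k^*(a)$, all $t_0$ and all such states.

\section{Algorithm Design}
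Let $s(t)=[\sin\omega_1t,\dots,\sin\omega_nt]^T$ and $\theta=\hat\theta+as(t)$. The update law of \cite{WKS} is
\begin{equation}\label{eq:update}
\begin{split}
\dot{\hat\theta}&=k\wf\,\Phi(G_J,G_h,\eta_h),\\
\Phi&=-G_J+\min\{\|G_h\|^{-2},M^+\}\max\{G_J^TG_h-c\eta_h,0\}\,G_h,
\end{split}
\end{equation}
with constants $c,M^+>0$. The map $\Phi$ is locally Lipschitz. For each $\phi\in\{J,h\}$ the estimator is
\begin{equation}\label{eq:est}
\dot\eta_\phi=\wf(\phi(\theta)-\eta_\phi),\qquad
\dot G_\phi=\wf\Big(\frac2a s(t)(\phi(\theta)-\eta_\phi)-G_\phi\Big).
\end{equation}
By ``the algorithm'' we mean \eqref{eq:update}--\eqref{eq:est}. In Theorem \ref{th:fix} only, we replace \eqref{eq:est} by
\begin{equation}\label{eq:lms}
\dot\eta_\phi=\wf\,\epsilon_\phi,\qquad
\dot G_\phi=\wf\frac2a s(t)\,\epsilon_\phi,\qquad
\epsilon_\phi=\phi(\theta)-\eta_\phi-a\,s(t)^TG_\phi .
\end{equation}
Throughout, $p=\nabla J$ and $g=\nabla h$. The exact flow is
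\begin{equation}\label{eq:exact}
\theta'=F(\theta)=\lambda_0g-p,\qquad \lambda_0=\|g\|^{-2}\max\{p^Tg-ch,0\},
\end{equation}
where $\lambda_0=0$ if $g=0$.

\section{Assumptions}
The first two assumptions are always in force. The others are invoked where needed.

\begin{assumption}[Maps]
The functions $J$ and $h$ have locally Lipschitz gradients, and $\nabla h\neq0$ wherever $h\le0$.
\end{assumption}

\begin{assumption}[Dither]
We have $n\ge2$, and the frequencies $0<\omega_1<\dots<\omega_n$ have rational ratios.
\end{assumption}

\begin{assumption}[Nonresonant Tuning]\label{as:tune}
The frequency $\omega_1$ is not a sum of gaps $\omega_n-\omega_j$, with repetitions allowed. If $n=2$, neither is $2\omega_1$. Moreover $\wf<\sqrt2\,\omega_n$ and $\wf^2\ne\omega_n^2-\omega_1^2$.
\end{assumption}

\begin{assumption}[Convergent Exact Flow]\label{as:gas}
The flow \eqref{eq:exact} has a globally asymptotically stable equilibrium $\theta^*$.
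\end{assumption}

\begin{assumption}[Nondegenerate Active Optimum]\label{as:opt}
The maps are $C^2$ near a point $\theta^*$ with $h(\theta^*)=0$ and $\nabla J(\theta^*)=\lambda^*\nabla h(\theta^*)$, $\lambda^*>0$. The matrix $H=\nabla^2(J-\lambda^*h)(\theta^*)$ is positive definite on the orthogonal complement of the normal $v^*=\nabla h(\theta^*)/\|\nabla h(\theta^*)\|$.
\end{assumption}

Any three or more odd integers meet the frequency condition in Assumption \ref{as:tune}, since their gaps are even. So does the pair $(10,13)$. Sufficient conditions for Assumption \ref{as:gas} are given in \cite{WKS,GMC}.

\section{The Reduced Algorithm at Fixed Bandwidth}
Let $R(t)$ be the matrix in the periodic solution of
\begin{equation}\label{eq:Rode}
\dot q=\wf(s-q),\qquad \dot R=\wf\big(2s(s-q)^T-R\big).
\end{equation}
With $T_\omega=\wf/(\wf+\ii\omega)$ and $W_\omega=1-T_\omega$, its entries are
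\begin{equation}\label{eq:R}
R_{jl}(t)=\Rea\Big[W_{\omega_l}\big(T_{\omega_l-\omega_j}e^{\ii(\omega_l-\omega_j)t}-T_{\omega_l+\omega_j}e^{\ii(\omega_l+\omega_j)t}\big)\Big].
\end{equation}
Hence $\av R=\diag\big(\omega_j^2/(\omega_j^2+\wf^2)\big)$. Comparing $\Rea W_{\omega_j}$ with $|W_{\omega_j}T_{2\omega_j}|$ gives
\begin{equation}\label{eq:pos}
\min_tR_{jj}(t)>0\iff\wf<\sqrt2\,\omega_j .
\end{equation}
Lemma \ref{le:track} will show that, for small $(a,k)$, the algorithm follows the \emph{reduced system}
\begin{equation}\label{eq:red}
\vartheta'=\av{\Phi\big(R\nabla J(\vartheta),R\nabla h(\vartheta),h(\vartheta)\big)}.
\end{equation}
Without the safety term this is $\vartheta'=-\av R\nabla J$, a gradient flow for every $\wf$.

Call a unit vector $v$ \emph{regular} if $R(t)v\ne0$ for all $t$. Where $v=g/\|g\|$ is regular, put
\[
\lambda(t)=\frac{\max\{p^TR^TRg-ch,0\}}{\|Rg\|^2},\qquad f=R(\lambda g-p),\qquad \zeta=(Rg)^Tf+ch,\qquad \bar F=\av f .
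\]
Where $g=0$, use the same formulas with $\lambda=0$. Then $\lambda,\zeta\ge0$ and $\lambda\zeta=0$. The same holds for $\lambda_0$ and $\zeta_0=g^TF+ch$. The right side of \eqref{eq:red} equals $\bar F$ wherever the cap $M^+$ has no effect.

For regular $v$, let $\Pi(t)$ be the orthogonal projection onto $(Rv)^\perp$, and define
\begin{equation}
A=\av{\Pi R},\qquad b=\av{\frac{Rv}{\|Rv\|^2}},\qquad \beta=v^Tb,\qquad \ell=A^Tv .
\end{equation}
Note that $Av=0$, so $\ell\perp v$. Substituting $\lambda\|Rg\|^2=\zeta-ch+(Rg)^TRp$ into $f$ yields
\begin{align}
\bar F&=-Ap-\frac{ch}{\|g\|}b+\frac1{\|g\|}\av{\frac{\zeta Rv}{\|Rv\|^2}},\label{eq:Fbar}\\
g^T\bar F&=-\beta ch-\|g\|\,\ell^Tp+\av{m\zeta},\qquad m=\frac{v^TRv}{\|Rv\|^2}.\label{eq:bar}
\end{align}
Through the \emph{leak} $\ell$, the tangential part of $\nabla J$ acts on $h$. We call $v$ \emph{leaky} if it is regular and $\ell(v)\ne0$.

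We first treat small bandwidths. In the next two lemmas, all constants depend only on the dither frequencies unless stated otherwise. Let $\Omega=\diag(\omega_j)$, and let $X(t)$ be the symmetric matrix with entries
\[
X_{jj}=-\frac{\sin2\omega_jt}{2\omega_j},\qquad
X_{jl}=\frac{\sin(\omega_l-\omega_j)t}{\omega_l-\omega_j}-\frac{\sin(\omega_l+\omega_j)t}{\omega_l+\omega_j}\quad(j\ne l).
\]

\begin{lemma}[Size of the Leak]\label{le:small}
For small $\wf$ every $v$ is regular, and
\[
A=P+O(\wf^2),\qquad b=v+O(\wf^2),\qquad \ell=\wf^2\ell_2+O(\wf^3).
\]
Here $\ell_2=\frac12P\nabla\Psi$ with $\Psi(v)=v^T\Omega^{-2}v-\av{\|Xv\|^2}+\av{(v^TXv)^2}$. The vector $\ell_2(v)$ is nonzero for almost every $v$. In particular $\Gamma:=\max_{\|v\|=1}\|\ell_2(v)\|>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:R}, $E=R-I$ satisfies $E=\wf X+O(\wf^2)$ and $\av E=-\wf^2\Omega^{-2}+O(\wf^4)$. The integrands of $A$ and $b$ are smooth in $E$, which gives their expansions. Since $\Pi v=-\Pi Ev$, we have $\ell=-\av{PR^T\Pi Ev}$. Also
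\[
PR^T\Pi=P+PE^TP-PEv\,v^T+O(\wf^2).
\]
Therefore
\[
\ell=\wf^2P\big[\Omega^{-2}v-\av{X^2}v+2\av{(v^TXv)Xv}\big]+O(\wf^3),
\]
which is the stated formula.

As $\ell_2$ is polynomial, it remains to show that $\Psi$ is not constant on the sphere. If it were, the quartic form $\av{(v^TXv)^2}$ would be divisible by $v^Tv$, and would vanish at $v=e_1+\ii e_2$. Its real part there is
\[
\av{(X_{11}-X_{22})^2}-4\av{X_{12}^2}
=(\omega_1^2+\omega_2^2)\Big(\frac1{8\omega_1^2\omega_2^2}-\frac4{(\omega_2^2-\omega_1^2)^2}\Big).
\]
This vanishes only if $(\omega_2/\omega_1-\omega_1/\omega_2)^2=32$, which is impossible for a rational ratio.
\end{proof}

\begin{lemma}[Relative Disturbance]\label{le:rel}
For small $\wf$ and all $\theta$,
\begin{gather}
\|\bar F-F\|\le C\wf\|F\|,\qquad \lambda_0\av\zeta\le C\wf^2\|F\|^2,\label{eq:rel}\\
g^T\bar F=-\beta_0ch+Z+\|g\|r,\qquad 0\le Z\le2\av\zeta,\qquad |r|\le\gamma_0\|F\|,\label{eq:Z}
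\end{gather}
with $(\beta_0,\gamma_0)=(1,C\wf^2)$. Where $g\ne0$, \eqref{eq:Z} also holds with $(\beta_0,\gamma_0)=(\beta,\|\ell\|)$. On any compact set the cap has no effect once $M^+$ exceeds a threshold, which depends on the maps and $c$ but not on $\wf$.
\end{lemma}

\begin{proof}
Let $d=(\lambda-\lambda_0)g$, so that $f=R(F+d)$ and $\zeta-\zeta_0=g^T(R^TR(F+d)-F)$. Multiplying by $\lambda-\lambda_0$ gives
\[
\|Rd\|^2+\lambda_0\zeta+\lambda\zeta_0=d^T(I-R^TR)F\le O(\wf)\|d\|\|F\| .
\]
Hence $\|d\|\le O(\wf)\|F\|$ and $\|f-F\|\le O(\wf)\|F\|$, and \eqref{eq:rel} follows.

Since $\ell^TF=-\ell^Tp$ and $m=1+O(\wf)$, the second form of \eqref{eq:Z} is \eqref{eq:bar}. For the first form, use $ch=\av{\zeta-(Rg)^Tf}$ and take
\[
Z=\av{(m+1-\beta)\zeta},\qquad r=\ell^TF-(1-\beta)\av{(Rv)^Tf}.
\]
Lemma \ref{le:small} gives the bounds. If $g=0$, take $Z=\zeta=ch$ and $r=0$.

Finally, suppose $\|R-I\|\le1/4$. The safety term vanishes outside the closed set $\{ch\le2\|p\|\|g\|\}$, on which $g\ne0$. So $\|Rg\|$ is bounded below on each compact part of that set.
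\end{proof}

When $\wf$ is not small, the expansion above is unavailable. However, $\ell$ is an algebraic function of $v$, and the average of its conjugates is simple enough to compute with.

\begin{proposition}[Leak at Finite Bandwidth]\label{pr:leak}
Under Assumption \ref{as:tune}, almost every direction is leaky.
\end{proposition}

\begin{proof}
Rescale time so that the $\omega_j$ are integers, and put $z=e^{\ii t}$. By \eqref{eq:R}, $R_{jl}=z^{\omega_j+\omega_l}\hat R_{jl}$, where
\begin{equation}\label{eq:Rhat}
\begin{split}
2\hat R_{jl}={}&-W_{\omega_l}T_{\omega_l+\omega_j}+W_{\omega_l}T_{\omega_l-\omega_j}z^{-2\omega_j}\\
&+W_{-\omega_l}T_{\omega_j-\omega_l}z^{-2\omega_l}-W_{-\omega_l}T_{-\omega_l-\omega_j}z^{-2\omega_j-2\omega_l}.
\end{split}
\end{equation}
At $z=\infty$, $\hat R$ is the nonsingular Cauchy matrix $[1/(\wf+\ii\omega_j+\ii\omega_l)]$ times a nonsingular diagonal matrix. So $\det R(t)$ has finitely many zeros per period. By \eqref{eq:pos}, $R(t)\ne0$ for all $t$. The irregular directions therefore lie in finitely many proper subspaces.

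On the regular directions $\ell$ is real analytic. If the proposition fails, $\ell$ vanishes on an open set. Its first component then gives $\av w=0$ on an open set of real vectors $g$ with regular direction, where
\[
w(z,g)=g^TRe_1-(g^TRg)\frac{\partial_{g_1}Q}{2Q},\qquad Q=g^TR^TRg .
\]
Let $\kappa$ be the coefficient of $z^{-2\omega_1}$ in the expansion of $\hat R_{11}-\hat R_{1n}\hat R_{n1}/\hat R_{nn}$ at $z=\infty$. From \eqref{eq:Rhat},
\[
\kappa=\Rea(W_{\omega_1})\Big(1-\frac{T_{\omega_n+\omega_1}T_{\omega_n-\omega_1}}{T_{2\omega_n}}\Big)
=\frac{\omega_1^2}{\omega_1^2+\wf^2}\cdot\frac{\omega_n^2-\omega_1^2}{\omega_n^2-\omega_1^2-\wf^2-2\ii\omega_n\wf}.
\]
Assumption \ref{as:tune} gives $\Rea\kappa\ne0$. We derive $\Rea\kappa=0$.

\textbf{Averaging over conjugates.} Write $\CT_0$ and $\CT_\infty$ for the constant terms of Laurent expansions at $z=0$ and $z=\infty$. Suppose $w=\sum_jw_j$ with $w_j=N_j/Q_j$, where $N_j,Q_j\in\mathbb C[z^{\pm1},g]$. Suppose each $Q_j$ is irreducible and has no root on $|z|=1$ for $g$ in our open set. Near a generic point of that set, the nonzero roots $x$ of $Q_j(\cdot,g)$ are simple and analytic in $g$. Let $\rho_j$ be the fraction of them in the unit disc, with $\rho_j=1/2$ if there are no roots. With $r_j(x)=N_j(x,g)/(x\,\partial_zQ_j(x,g))$, the residue theorem gives
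\[
\av{w_j}=\CT_0w_j+\sum_{|x|<1}r_j(x),\qquad \sum_{\text{all }x}r_j(x)=\CT_\infty w_j-\CT_0w_j .
\]
Thus $\sum_j\av{w_j}=0$ is an identity in the finite Galois extension of $\mathbb C(g)$ generated by the germs of all the roots. The Galois group fixes the constant terms. By Gauss's lemma it acts transitively on the roots of each $Q_j$. Averaging the identity over the group yields
\begin{equation}\label{eq:trace}
\sum_j\big(\rho_j\CT_\infty w_j+(1-\rho_j)\CT_0w_j\big)=0\quad\text{in }\mathbb C(g).
\end{equation}

For $g=\xi e_1+e_n$ we use the notation
\[
\hat g=\xi z^{\omega_1-\omega_n}e_1+e_n,\qquad \hat u=\hat R\hat g,\qquad D=\diag\big(z^{-2(\omega_n-\omega_j)}\big).
\]

\textbf{Case A) $n\ge3$.} As a quadratic form in $g$ over $\mathbb C(z)$, $Q$ has rank $n\ge3$ and is irreducible. Dividing by the greatest common divisor of its coefficients leaves $\partial_{g_1}Q/Q$ unchanged and gives an irreducible element of $\mathbb C[z^{\pm1},g]$. Since $R$ is real on the unit circle, the roots of $Q$ and of that divisor are invariant under $x\mapsto1/\bar x$ for real $g$. So \eqref{eq:trace} applies with one term and $\rho=1/2$. The same reflection gives $\CT_0w=\overline{\CT_\infty w}$ for real $g$. The extreme coefficients of $Q$ in $z$ are nonzero multiples of $g_n^2$, so we may differentiate the expansions at $g=e_n$. We obtain
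\[
\Rea\CT_\infty\partial_{g_1}w(z,e_n)=0 .
\]
Now
\[
w(z,\xi e_1+e_n)=z^{\omega_1+\omega_n}\Big[\hat g^T\hat Re_1-(\hat g^T\hat u)\frac{\hat u^TD\hat Re_1}{\hat u^TD\hat u}\Big].
\]
Its derivative at $\xi=0$ is $z^{2\omega_1}$ times a power series in the variables $z^{-2\omega_j}$ and the first $n-1$ diagonal entries of $D$. By Assumption \ref{as:tune}, the only monomial of degree $-2\omega_1$ in these variables is $z^{-2\omega_1}$ itself. We may therefore replace $D$ by $e_ne_n^T$, and the series becomes $\hat R_{11}-\hat R_{1n}\hat R_{n1}/\hat R_{nn}$. Hence $\Rea\kappa=0$.

\textbf{Case B) $n=2$.} By homogeneity take $g=(\xi,1)^T$, with $\xi$ as the only parameter. For $u=Rg$ and $u_\pm=u_2\pm\ii u_1$,
\[
w=\frac{(\xi u_2-u_1)\det R}{u_1^2+u_2^2}=\frac12\sum_\pm(\xi\mp\ii)\frac{\det R}{u_\pm}.
\]
Each $u_\pm$ has degree one in $\xi$. The greatest common divisor of its coefficients divides
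\[
\det R=R_{11}(R_{22}\pm\ii R_{12})-R_{12}(R_{21}\pm\ii R_{11}).
\]
After cancellation the denominators are irreducible. The reflection $x\mapsto1/\bar x$ exchanges their roots, so $\rho_++\rho_-=1$. Next,
\[
\frac{\det R}{u_\pm}=z^{2\omega_1}\frac{\det\hat R}{\hat u_2\pm\ii z^{\omega_1-\omega_2}\hat u_1}.
\]
Since $2\omega_1$ is not a multiple of $\omega_2-\omega_1$, we may set the variable $z^{\omega_1-\omega_2}$ to zero when taking $\CT_\infty$. The result is $\kappa$, and by reflection $\CT_0$ gives $\bar\kappa$. The coefficient of $\xi$ in \eqref{eq:trace} is then $\Rea\kappa$, which must vanish.
\end{proof}

We turn to stability. Let Assumption \ref{as:opt} hold with $v=v^*$ regular. Near $\theta^*$ we have $\zeta\equiv0$ and $Ap=A(p-\lambda^*g)$. By \eqref{eq:Fbar}, $\theta^*$ is an exact equilibrium of $\bar F$, with Jacobian
\begin{equation}\label{eq:jac}
-AH-c\,bv^T .
\end{equation}
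Fix $\mu>0$ and consider two classes of symmetric matrices:
\[
\mathcal H_{\rm cvx}=\{\mu I\preceq H\preceq LI\},\qquad
\mathcal H_{\rm gen}=\{\|H\|\le L,\ PHP\succeq\mu P\}.
\]
Define the ratio $\sigma$ as $L\|\ell\|^2/(4(\mu+c))$ for the first class, and as $L\|\ell\|/(\mu+c)$ for the second.

\begin{proposition}[Local Threshold]\label{pr:local}
Fix the frequencies, $\mu$, $c$ and $\delta\in(0,1)$. For all small $\wf$, uniformly in $L$ and $v$, the following holds for both classes. If $\sigma\le1-\delta$, then \eqref{eq:jac} is Hurwitz for every $H$ in the class. If $\sigma\ge1+\delta$, then for some $H$ in the class it has an eigenvalue with positive real part.
\end{proposition}

\begin{proof}
Write $x=x_T+x_Nv$ with $x_T\perp v$, and $y_T=PHx$. Let $A_T=I+O(\wf^2)$ be the restriction of $PA$ to $v^\perp$. The linearized system is
\begin{equation}\label{eq:lin}
x_T'=-A_Ty_T-c\,x_NPb,\qquad x_N'=-\ell^Ty_T-c\beta x_N .
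\end{equation}

\textbf{Stability.} Let $x$ be an eigenvector with eigenvalue $z$, $\Rea z\ge0$. Eliminating $y_T=-A_T^{-1}(zx_T+cx_NPb)$ gives
\[
(z+\tilde c)x_N=z\,\tilde\ell^Tx_T,\qquad \tilde\ell=A_T^{-T}\ell,\qquad \tilde c=c(\beta-\tilde\ell^Tb)=c(1+O(\wf^2)).
\]
So $x_T\ne0$, and we normalize $\|x_T\|=1$. If $z=0$, then $x_N=0$ and $y_T=0$, contradicting $PHP\succeq\mu P$. Thus $z\ne0$, and
\begin{equation}\label{eq:xN}
|x_N|\le\frac{\|\tilde\ell\|\,|z|}{|z+\tilde c|},\qquad x_T^*y_T=-z+O(\wf^2)|z| .
\end{equation}
In both classes there is $\alpha\ge0$ with
\begin{equation}\label{eq:alpha}
|\alpha+\mu-x_T^*y_T|\le B|x_N| .
\end{equation}
For $\mathcal H_{\rm gen}$, take $\alpha=x_T^*Hx_T-\mu$ and $B=L$. For $\mathcal H_{\rm cvx}$, take $\alpha=x^*(H-\mu I)x$. The left side is then $|x_N|\,|v^T(H-\mu I)x|$, and Cauchy--Schwarz allows $B=\sqrt{L\alpha}$. Next, $|z|\le|\alpha+\mu+z|$, and
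\[
\Rea\frac{(\alpha+\mu+z)(z+\tilde c)}{z}\ge\alpha+\mu+\tilde c .
\]
With \eqref{eq:xN} and \eqref{eq:alpha}, this gives $\alpha+\mu+c\le(1+O(\wf^2))B\|\ell\|$. Since $\alpha+\mu+c\ge2\sqrt{\alpha(\mu+c)}$, in both classes $\sigma\ge1-O(\wf^2)$.

\textbf{Instability.} Let $\gamma=\|\ell\|$, $\hat\ell=\ell/\gamma$ and $x_N=\gamma\chi$. For the two classes respectively, take
\begin{align*}
H&=\mu I+K\gamma^{-2}(v-\ell/2)(v-\ell/2)^T, & K&=(4+2\delta)(\mu+c),\\
H&=\mu P-K\gamma^{-1}(v\hat\ell^T+\hat\ell v^T), & K&=(1+\delta/2)(\mu+c).
\end{align*}
Since $\sigma\ge1+\delta$ and $\gamma$ is small, each matrix belongs to its class. They give
\[
y_T=\mu x_T-\tfrac K2\big(\chi-\tfrac12\hat\ell^Tx_T\big)\hat\ell
\qquad\text{and}\qquad y_T=\mu x_T-K\chi\hat\ell .
\]
Up to $O(\wf^2)$ in its coefficients, \eqref{eq:lin} becomes $x_T'=-y_T$, $\chi'=-\hat\ell^Ty_T-c\chi$. In an orthonormal basis of $v^\perp$ starting with $\hat\ell$, this system is independent of $\wf$ and $v$. On its invariant plane $x_T\parallel\hat\ell$, its trace is $K/4-\mu-c$ or $K-\mu-c$, respectively. Both are positive, and continuity of eigenvalues completes the proof.
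\end{proof}

\begin{proposition}[Global Convergence]\label{pr:global}
Let $J$ be convex, $h$ concave, and $(\theta^*,\lambda^*)$ a KKT pair. Suppose $\Lambda=J-\lambda^*h$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Let $\delta\in(0,1)$, and let $\wf$ be small in terms of the frequencies, $\mu$, $c$ and $\delta$ only. Then $\theta^*$ is globally exponentially stable for $\bar F$ in either of two cases:
\begin{enumerate}
\item $L\wf^4\le c/C^2$, with $C$ from Lemma \ref{le:rel};
\item $h$ is affine and nonconstant, and $L\|\ell\|^2\le4(1-\delta)c$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the first form of \eqref{eq:Z} in case 1 and the second in case 2. In both cases $\beta_0=1+O(\wf^2)$ is independent of $\theta$. Put
\[
x=\theta-\theta^*,\qquad y=\nabla\Lambda=(\lambda_0-\lambda^*)g-F,\qquad \Theta=p^Tx-\lambda^*h .
\]
Convexity of $J$ gives $\Theta\ge\Lambda-\Lambda(\theta^*)$. Hence $\|x\|^2\le2\Theta/\mu$ and $\|y\|^2\le NL\Theta$ with $N=2$. In case 2 we have $\Theta=y^Tx$, and cocoercivity of $\nabla\Lambda$ allows $N=1$. Consider
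\[
V=\Lambda-\Lambda(\theta^*)+\tfrac12c\beta_0\|x\|^2 .
\]
By \eqref{eq:Z},
\[
V'=-F^T\bar F-c\beta_0\Theta-c\beta_0\lambda_0(h-g^Tx)+(\lambda_0-\lambda^*)(Z+\|g\|r)+c\beta_0x^T(\bar F-F).
\]
Concavity gives $h-g^Tx\ge h(\theta^*)\ge0$. Also $(\lambda_0-\lambda^*)Z\le2\lambda_0\av\zeta$ and $|\lambda_0-\lambda^*|\|g\|\le\|y\|+\|F\|$. Using \eqref{eq:rel},
\[
V'\le-(1-O(\wf))\|F\|^2-c\beta_0\Theta+\big(\gamma_0\sqrt{NL}+O(\wf)\big)\|F\|\sqrt\Theta .
\]
The quantity $NL\gamma_0^2$ is at most $2c$ in case 1 and at most $4(1-\delta)c$ in case 2. For small $\wf$ the right side is therefore a negative definite form in $(\|F\|,\sqrt\Theta)$. Finally, $V\le(1+c\beta_0/\mu)\Theta$, and $V$ is comparable to $\|x\|^2$.
\end{proof}

\section{Safe Extremum Seeking at Fixed Bandwidth}
We now return to the algorithm. In \cite{WKS,Nesic} the dither is averaged first and the estimator states are eliminated afterwards. At fixed $\wf$ these steps must be taken in the opposite order.

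\begin{lemma}[Tracking]\label{le:track}
Fix $\wf,c,M^+,\nu>0$ and a compact set $\mathcal K$. Suppose the solutions of \eqref{eq:red} from $\mathcal K$ exist on $[0,\bar\tau]$. Then for small $(a,k)$ and $\hat\theta(t_0)=\vartheta(0)\in\mathcal K$,
\[
\|\theta(t)-\vartheta(\tau)\|\le\nu\qquad(0\le\tau\le\bar\tau).
\]
If $\mathcal K$ lies in the basin of an asymptotically stable equilibrium $\theta^*$ of \eqref{eq:red}, this holds for all $\tau\ge0$.
\end{lemma}

\begin{proof}
The estimator state $\xi$ satisfies $\dot\xi=\mathcal A(t)\xi+\mathcal B(t,\hat\theta)$, with data periodic in $t$. The matrix $\mathcal A$ is triangular with diagonal $-\wf$, so the homogeneous system is exponentially stable. For frozen $\hat\theta$ there is a unique periodic solution $\xi^a(t,\hat\theta)$, and it is $C^1$ in $\hat\theta$. Since $\phi(\hat\theta+as)=\phi+as^T\nabla\phi+O(a^2)$, comparison with \eqref{eq:Rode} shows that this solution has
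\begin{equation}\label{eq:frozen}
\eta_\phi=\phi(\hat\theta)+O(a),\qquad G_\phi=R(t)\nabla\phi(\hat\theta)+O(a),
\end{equation}
uniformly on compact sets.

Take a ball containing the unit neighborhood of the reduced trajectories. Let $O_a$ denote bounds whose constants may depend on $a$ but not on $k$. While $\hat\theta$ stays in the ball, $\xi=O_a(1)$ and $\dot{\hat\theta}=O_a(k)$. The error $\xi-\xi^a$ solves the stable linear system with forcing $-\partial_{\hat\theta}\xi^a\,\dot{\hat\theta}$. It is therefore $O_a(k+e^{-\alpha(t-t_0)})$ for some $\alpha>0$. One dither period lasts $O(k)$ in slow time, and $\hat\theta$ moves by $O_a(k)$ during it. Integrating \eqref{eq:update} period by period gives
\[
\hat\theta(\tau)=\hat\theta(0)+\int_0^\tau F_{\rm red}(\hat\theta(\tau_1))\,d\tau_1+O(a)+O_a(k),
\]
where $F_{\rm red}$ is the right side of \eqref{eq:red}. Its Lipschitz constant on the ball is independent of $a$ and $k$. Gronwall's inequality proves the first claim, and shows that $\hat\theta$ stays in the ball.

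For the second claim, choose $r\le\nu/4$ so that $B_r(\theta^*)$ lies in the basin and solutions from it remain in $B_{\nu/4}(\theta^*)$. Choose a time $\bar\tau$ after which all solutions from $\mathcal K\cup B_r(\theta^*)$ lie in $B_{r/2}(\theta^*)$. Apply the estimate above with accuracy $r/2$ on successive intervals of length $\bar\tau$, restarting the reduced solution at $\hat\theta$ each time. The bounds on $\xi$ persist as long as $\hat\theta$ stays in one fixed ball. By induction $\hat\theta\in B_r(\theta^*)$ at the end of each interval. Thus $\|\hat\theta-\vartheta\|\le\nu/4+r$ for all $\tau$, and $\theta-\hat\theta=O(a)$.
\end{proof}

\begin{theorem}[Practical Stability at Fixed Bandwidth]\label{th:stable}
Let Assumption \ref{as:gas} hold, and let $\theta^*$ be locally exponentially stable for \eqref{eq:exact}, as it is under Assumption \ref{as:opt}. For every $\Delta>0$ there are $\wf^*,M^*,K>0$ with the following property. For all $\wf<\wf^*$, $M^+\ge M^*$ and $\nu>0$, and for small $(a,k)$, solutions with $\hat\theta(t_0)\in B_\Delta(\theta^*)$ satisfy
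\begin{align}
\|\theta(t)-\theta^*\|&\le Ke^{-\tau/K}\|\hat\theta(t_0)-\theta^*\|+\nu,\label{eq:stab}\\
h(\theta(t))&\ge h(\theta(t_0))e^{-c\tau}-K\wf^2-\nu\label{eq:safe}
\end{align}
for all $t\ge t_0$. For the convex programs of Proposition \ref{pr:global}, every bandwidth allowed there works for every $\Delta$.
\end{theorem}

\begin{proof}
Under Assumption \ref{as:opt} the Jacobian of $F$ is $-PH-cvv^T$, which is block triangular and Hurwitz. In general, the hypotheses give $K_0\ge1$ such that exact solutions from $B_\Delta(\theta^*)$ obey
\[
\|\theta(\tau)-\theta^*\|\le K_0e^{-\tau/K_0}\|\theta(0)-\theta^*\| .
\]
Choose $\bar\tau$ with $K_0e^{-\bar\tau/K_0}\le1/4$. Choose $M^*$ so that the cap has no effect on $B_{2K_0\Delta}(\theta^*)$. On that ball $F$ is Lipschitz, so \eqref{eq:rel} gives $\|\bar F-F\|\le O(\wf)\|\theta-\theta^*\|$. For small $\wf$, Gronwall's inequality keeps the reduced and exact solutions within $\frac14\|\vartheta(0)-\theta^*\|$ of each other on $[0,\bar\tau]$. The reduced solution thus halves its distance to $\theta^*$ in time $\bar\tau$, and iteration gives exponential decay. In the convex case, Proposition \ref{pr:global} supplies this decay directly.

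Along these bounded solutions, \eqref{eq:Z} gives $h'\ge-ch-O(\wf^2)$. Integrating and applying Lemma \ref{le:track} proves both bounds.
\end{proof}

The bandwidth leaves a residual in \eqref{eq:safe} but none in \eqref{eq:stab}. The next result shows that this residual cannot be removed.

\begin{theorem}[Loss of Practical Safety]\label{th:unsafe}
Fix $\wf,c>0$, and let Assumption \ref{as:opt} hold with $v^*$ leaky. Every neighborhood of $\theta^*$ contains a nonempty open set of strictly safe initial points $\hat\theta(t_0)$ from which
\[
\inf_{t\ge t_0}h(\theta(t))\le-\delta_0
\]
for all large $M^+$ and small $(a,k)$. Here $\delta_0>0$ is independent of $M^+$, $a$ and $k$. If $v^{*T}R(t)v^*>0$ for all $t$, every $M^+>0$ is allowed. If $\ell_2(v^*)\ne0$, then for all small $\wf$ one can take $\delta_0$ to be a fixed positive multiple of $\wf^2$.
\end{theorem}

\begin{proof}
Near $\theta^*$ we have $\zeta\equiv0$, and a large cap has no effect. By \eqref{eq:bar}, the reduced system satisfies
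\begin{equation}\label{eq:hdot}
h'\le-\beta ch-\rho,\qquad \rho(\theta)=\|g\|\,\ell(g/\|g\|)^T(p-\lambda^*g).
\end{equation}
If $v^{*T}Rv^*>0$, then $g^TRg>0$ near $\theta^*$. Lowering $M^+$ can then only lower $g^T\Phi$, so \eqref{eq:hdot} holds for every $M^+$.

We have $\rho(\theta^*)=0$. The vector $\ell(v^*)$ is tangent to $\{h=0\}$, and the derivative of $\rho$ along it is $\|g\|\,\ell^TH\ell>0$. So there are points $\theta_0$ arbitrarily near $\theta^*$ with $h(\theta_0)=0$ and $\rho(\theta_0)>0$. Choose $B_{2r}(\theta_0)$ on which $\rho\ge\rho_0>0$, $|\beta|\le\bar\beta$, and the reduced speed is at most $B$ for every $M^+$. With $\bar\tau=r/B$, solutions from safe points of $B_r(\theta_0)$ satisfy
\[
h(\vartheta(\bar\tau))\le h(\vartheta(0))e^{c\bar\beta\bar\tau}-\rho_0\bar\tau e^{-c\bar\beta\bar\tau}.
\]
Put $\delta_0=\frac13\rho_0\bar\tau e^{-c\bar\beta\bar\tau}$, take initial points with $0<h<\delta_0e^{-c\bar\beta\bar\tau}$, and apply Lemma \ref{le:track}.

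For the last claim, choose $\theta_0$ and $r$ with $\ell_2$ in place of $\ell$. By Lemma \ref{le:small}, $\rho_0$ can be a fixed multiple of $\wf^2$, while $r$, $B$ and $\bar\beta$ are independent of $\wf$.
\end{proof}

\begin{theorem}[Loss of Practical Stability]\label{th:run}
Fix $\wf,c,M^+>0$, and suppose some direction is leaky. There are a strongly convex quadratic $J$ and a linear $h$ with constrained minimizer $0$, and a vector $x\ne0$, with the following property. For all $r,\Delta>0$ and small $(a,k)$, the solution with $\hat\theta(t_0)=rx$ leaves $B_\Delta(0)$.
\end{theorem}

\begin{proof}
Let $v$ be leaky and put $y=v-\alpha\ell$. Then $y^TAy=-\alpha\|\ell\|^2+\alpha^2\ell^TA\ell$. Fix $\alpha>0$ so small that $y^TAy<0$ and $(Ry)^TRv>0$ for all $t$. Put
\[
x=-(\gamma I+c\,bv^T)^{-1}Ay .
\]
As $\gamma\to\infty$, $\gamma x\to-Ay$. Fix $\gamma>0$ so large that $y^Tx>0$ and $(Ry)^TRv>c\,v^Tx$ for all $t$. The matrix
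\[
H=\frac{yy^T}{y^Tx}+I-\frac{xx^T}{\|x\|^2}
\]
is positive definite and satisfies $Hx=y$. Take $J=v^T\theta+\frac12\theta^TH\theta$ and $h=Nv^T\theta$, with $N>0$ so large that $M^+N^2\|Rv\|^2\ge1$ for all $t$. The cap then has no effect. At $\theta=rx$ with $r\ge0$,
\[
p^TR^TRg-ch=N\big[\|Rv\|^2+r\big((Ry)^TRv-c\,v^Tx\big)\big]>0 .
\]
So $\zeta\equiv0$, and \eqref{eq:Fbar} gives $\bar F(rx)=-rAy-rc\,bv^Tx=\gamma rx$. Hence $re^{\gamma\tau}x$ solves \eqref{eq:red}, and Lemma \ref{le:track} applies.
\end{proof}

By Proposition \ref{pr:leak}, under Assumption \ref{as:tune} Theorem \ref{th:run} always applies, and Theorem \ref{th:unsafe} applies for almost every normal.

We next determine how small $\wf$ must be for stability. Let $\omega_{\rm cvx}(L)$ be the supremum of all $\bar\omega$ such that, whenever $\wf<\bar\omega$, every $v$ is regular and \eqref{eq:jac} is Hurwitz for all $H\in\mathcal H_{\rm cvx}$. Define $\omega_{\rm gen}(L)$ in the same way from $\mathcal H_{\rm gen}$.

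\begin{theorem}[Critical Bandwidth]\label{th:crit}
Fix the frequencies, $\mu$ and $c$. As $L\to\infty$,
\[
\omega_{\rm cvx}(L)\sim\Big(\frac{4(\mu+c)}{\Gamma^2L}\Big)^{1/4},\qquad
\omega_{\rm gen}(L)\sim\Big(\frac{\mu+c}{\Gamma L}\Big)^{1/2}.
\]
Consider optima satisfying Assumption \ref{as:opt} with $H$ in the corresponding class, and let $M^+$ be large. Below the critical bandwidth, each has a neighborhood from which \eqref{eq:stab} holds for some $K$, every $\nu>0$ and small $(a,k)$. At $1+\delta$ times the critical bandwidth, with $\delta>0$ fixed and $L$ large, one of them is unstable: for some $r>0$ and for initial points arbitrarily near $\theta^*$, the algorithm leaves $B_r(\theta^*)$ for small $(a,k)$.
\end{theorem}

\begin{proof}
By Lemma \ref{le:small}, $\max_v\|\ell\|=\Gamma\wf^2(1+O(\wf))$. The two stated expressions tend to zero, and they solve $\sigma=1$ with $\|\ell\|=\Gamma\wf^2$. Proposition \ref{pr:local} therefore gives both asymptotic formulas. Each pair $(v,H)$ is realized by $J=v^T\theta+\frac12\theta^TH\theta$ and $h=v^T\theta$. The field $\bar F$ is $C^1$ near $\theta^*$. So the linearization principle gives exponential stability or instability of \eqref{eq:red}, and Lemma \ref{le:track} transfers it to the algorithm.
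\end{proof}

All of these effects come from $R\ne I$. The estimator \eqref{eq:lms} removes them.

\begin{theorem}[Practical Safety at Every Bandwidth]\label{th:fix}
Let Assumption \ref{as:gas} hold, and let $\vartheta$ solve the exact flow \eqref{eq:exact} with $\vartheta(0)=\hat\theta(t_0)\in B_\Delta(\theta^*)$. There is $M^*(\Delta)$ such that, for every $\wf>0$, $M^+\ge M^*$ and $\nu>0$, and for small $(a,k)$, the solutions of \eqref{eq:update} with \eqref{eq:lms} satisfy
\[
\|\theta(t)-\vartheta(\tau)\|\le\nu,\qquad h(\theta(t))\ge h(\theta(t_0))e^{-c\tau}-\nu\qquad(t\ge t_0).
\]
\end{theorem}

\begin{proof}
With $\chi=(\eta_\phi,aG_\phi/\sqrt2)$ and $\varphi=(1,\sqrt2\,s)$, the estimator reads
\[
\dot\chi=\wf\,\varphi\,\big(\phi(\theta)-\varphi^T\chi\big).
\]
Without forcing, $\frac{d}{dt}\|\chi\|^2=-2\wf(\varphi^T\chi)^2$. If the norm is preserved over a period, then $\varphi^T\chi\equiv0$ and $\chi$ is constant. This forces $\chi=0$, because the entries of $\varphi$ are linearly independent. So the period map is a strict contraction for every $\wf$, and it does not depend on $a$.

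For frozen $\hat\theta$ we have $\phi(\theta)=\varphi^T\chi_0+O(a^2)$, where $\chi_0=(\phi(\hat\theta),a\nabla\phi(\hat\theta)/\sqrt2)$. The periodic solution is therefore $\chi_0+O(a^2)$, which gives \eqref{eq:frozen} with $R=I$. The proof of Lemma \ref{le:track} uses only this property and exponential stability of the linear estimator. For large $M^+$, the reduced system equals \eqref{eq:exact} on a ball around all the trajectories concerned, as in Lemma \ref{le:rel}. Along \eqref{eq:exact} we have $h'+ch=\zeta_0\ge0$. Both bounds follow.
\end{proof}

\section{Example}
The example of \cite{WKS} has $(\omega_1,\omega_2)=(10,13)$, $\wf=10$, and
\[
J=(\theta_1+3)^2+\theta_2^2,\qquad h=e^{-\theta_2^2}\big(e^{-(\theta_1-1)^2}+e^{-(\theta_1+1)^2}\big)-\tfrac12 .
\]
Assumption \ref{as:tune} holds, because $3$ does not divide $20$ and $10^2\ne13^2-10^2$. The optimum is the leftmost safe point on the $\theta_1$ axis. There $v^*=e_1$ and $H_{22}=2+\lambda^*>0$, so Assumption \ref{as:opt} holds.

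This normal is one of the exceptional ones. With $S=\diag(1,-1)$ we have $s(t+\pi)=Ss(t)$, and so $R(t+\pi)=SR(t)S$. It follows that $\ell(e_1)=S\ell(e_1)$. Since $\ell(e_1)\perp e_1$, we get $\ell(e_1)=0$. Thus the symmetry of the example cancels the leak at its optimum.

Now rotate both maps about the origin and keep the controller unchanged. For almost every angle, Proposition \ref{pr:leak} and Theorem \ref{th:unsafe} give a violation that persists for large $M^+$ and small $(a,k)$. By \eqref{eq:pos}, $R_{11}>0$. So for almost every small angle the violation persists for every $M^+$, including the published value $10^4$.

For the same frequencies and $v=(\cos\alpha,\sin\alpha)$, Lemma \ref{le:small} gives
\[
\|\ell_2\|=\Big|\Big(\frac{269}{4761}-\frac{269}{540800}\Big)\sin4\alpha-\frac{69}{33800}\sin2\alpha\Big| ,
\]
so $\Gamma\approx0.057$. The dominant contribution comes from the beat frequency $\omega_2-\omega_1=3$. For large $L$ the critical bandwidths are about $5.9\,((\mu+c)/L)^{1/4}$ and $4.2\,((\mu+c)/L)^{1/2}$.

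\section{Conclusion}
In safe ES with two or more parameters, a small amplitude and gain do not compensate for a fast estimator of the form \eqref{eq:est}. One vector, the leak, governs both the remaining violation and the onset of instability. The residual-driven estimator \eqref{eq:lms} eliminates it at every bandwidth.

Two quantitative questions remain open. When $\wf$ is not small, we have shown that the leak is nonzero under Assumption \ref{as:tune}, but we have not bounded its size from below. For affine barriers, our global and local thresholds on $L$ differ by the factor $1+\mu/c$.

\begin{thebibliography}{99}
\bibitem{AC} A. Allibhoy and J. Cort\'es, ``Control barrier function based design of gradient flows for constrained nonlinear programming,'' arXiv:2204.01930, 2022.
\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.
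\bibitem{Antipin} A. S. Antipin, ``Minimization of convex functions on convex sets by means of differential equations,'' \emph{Differential Equations}, vol. 30, 1994.
\bibitem{Gelbert} G. Gelbert, J. P. Moeck, C. O. Paschereit and R. King, ``Advanced algorithms for gradient estimation in one- and two-parameter extremum seeking controllers,'' \emph{J. Process Control}, vol. 22, 2012.
\bibitem{Guay} M. Guay and D. Dochain, ``A time-varying extremum-seeking control approach,'' \emph{Automatica}, vol. 51, 2015.
\bibitem{Nesic} D. Ne\v{s}i\'c, Y. Tan, W. H. Moase and C. Manzie, ``A unifying approach to extremum seeking: adaptive schemes based on estimation of derivatives,'' \emph{IEEE Conf. Decision and Control}, 2010.
\bibitem{PM} F. Pakovich and M. Muzychuk, ``Solution of the polynomial moment problem,'' \emph{Proc. London Math. Soc.}, vol. 99, 2009.
\bibitem{LBF} Q. Wang, P. McNamee and Z. Nili Ahmadabadi, ``Logarithmic barrier functions for practically safe extremum seeking control,'' arXiv:2604.03138, 2026.
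\bibitem{Widrow} B. Widrow and S. D. Stearns, \emph{Adaptive Signal Processing}, Prentice-Hall, 1985.
\bibitem{GMC} A. Williams, J. Cort\'es and A. Scheinker, ``Generalized multi-constraint extremum seeking,'' arXiv:2510.06403, 2025.
\bibitem{WKS} A. Williams, M. Krsti\'c and A. Scheinker, ``Semi-global practical extremum seeking with practical safety,'' arXiv:2309.15401, 2023.
\bibitem{Assign} A. Williams, M. Krsti\'c and A. Scheinker, ``Local practical safe extremum seeking with assignable rate of attractivity to the safe set,'' arXiv:2404.08842, 2024.
\bibitem{Exp} A. Williams, A. Scheinker, E.-C. Huang, C. Taylor and M. Krsti\'c, ``Experimental safe extremum seeking for accelerators,'' arXiv:2308.15584, 2023.
\end{thebibliography}

\end{document}
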